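# A series test for teaching and following no-regret learners in two-player repeated games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent in a repeated game would like to teach opponents that learn and to follow opponents that do not. The usual recipe, which teaches until a deadline and then follows, needs a bound on how fast the opponent learns. We remove this bound and determine the cost of doing so. For finite two-player games with observed actions, we construct a strategy that knows only its own payoffs and has vanishing expected average regret against every oblivious opponent. It also earns the mixed Stackelberg value, in probability, against every Hannan consistent opponent with regular payoffs, a standard condition that holds in almost every game. For nonincreasing $f(t)\ge(\log t)^{-2}$, the average regret can be made $O(f(t))$ whenever $\sum_k f(2^k)$ diverges. If the series converges, no strategy achieves both aims in any game with a strict equilibrium that pays less than the Stackelberg value, even when all payoffs are known. Against opponents with regular payoffs and polynomial regret of unknown size, an agent with $m$ actions can keep its expected shortfall from the Stackelberg value at $O((\log\log t)^{2m+2}/\log t)$. With hidden payoffs, the exponent of $\log t$ cannot in general be improved.

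**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent systems*

**General Terms:** Algorithms, Theory

**Keywords:** Game Theory, Teaching, Hannan Consistency, Stackelberg Value

## 1. INTRODUCTION

An agent that meets an unknown opponent can insist on an outcome and wait for the opponent to adapt, or it can adapt itself. Knobbout and Vreeswijk [12] ask when it should do which. Their algorithm insists until a deadline, computed from the opponent's payoffs and an assumed rate of convergence, and gives in for good if the lesson fails. They observe that it may abandon a slow learner too early. They leave open how to teach mixed actions, how to teach when payoffs are hidden, whether the roles should alternate, and what formally separates a teacher from a follower.

**Figure 1: Battle of the sexes**

| | Left | Right |
|---|---|---|
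| Top | **3**,1 | **0**,0 |
| Bottom | **0**,0 | **1**,3 |

Some assumption on the opponent's speed appears unavoidable. In Figure 1, suppose that the opponent keeps playing Right. It may be unable to do anything else, so our agent must eventually play Bottom. But a patient learner can imitate this opponent, and once our agent has given in, that learner has nothing to regret.

This argument assumes that the agent gives in *almost surely*. The $(\epsilon,\delta)$ criteria of multiagent learning only ask that it has given in *with high probability at each late round*, which leaves room for infinitely many attempts to teach. An attempt must outweigh the whole preceding history, so it is natural to measure time in doublings. An attempt made in the $k$-th doubling with probability about $f(2^k)$ costs average regret about $f$. Such attempts can recur forever exactly when $\sum_k f(2^k)$ diverges.

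We prove that this series is the exact boundary in regular games with a strict equilibrium below the Stackelberg value (Theorems 1 and 2). The positive half holds in all regular games and needs no knowledge of the opponent's payoffs or speed. The agent can then never be sure that something it has learned is correct, and it cannot fix in advance how strong an incentive to offer. It must also avoid mistaking a fixed sequence of actions for a learner. Our strategy overcomes these difficulties, is safe against arbitrary opponents, and produces a leader and a follower in self-play when both players' payoffs are regular.

## 2. PREVIOUS WORK

The first line of work combines the two behaviours. Littman and Stone [15] introduced the teaching strategy Bully. Crandall and Goodrich [5], Powers and Shoham [16], and DiGiovanni and Tewari [7] combine leader and follower routines when payoffs are known. Knobbout and Vreeswijk [12] run Bully and then AWESOME [4]. The advantage of teaching a learner also appears in economics, in the work of Fudenberg and Levine [9] on reputation and of Schipper [17] on uncoupled learning.

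A second line studies teaching alone. Deng, Schneider and Sivan [6] show that an agent that knows the game can approach the Stackelberg value against no-regret learners. They also show that learners without swap regret concede no more, so this value is the right target. For hidden payoffs, the closest work is that of Brown, Schneider and Vodrahalli [2]. They simulate best-response queries, as studied in [14], by playing one mixed action for long enough to outweigh the past. We use this device. Their learning phase happens once and is calibrated to a polynomial regret bound.

Zhang, Ma and Mazumdar [18] prove that, with hidden payoffs, no algorithm steers all no-regret learners to the Stackelberg value. Their learners are tuned to a horizon and have small regret in expectation. Positive results have been obtained by restricting the learner's update rule [1, 18] or by giving the teacher advice [10]. We show that neither is needed for the classical class of Hannan consistent strategies in the infinitely repeated game, where regret vanishes almost surely. Our lower bound uses imitation, as in [18], together with a learner that follows a script and falls back on a no-regret algorithm, as in [2].

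Lastly, rare experiments that never cease are familiar from regret testing [8] and from general reinforcement learning, where they separate weak from strong asymptotic optimality [13]. As far as we know, neither teaching without a rate nor the series test has been obtained before.

## 3. BASIC CONCEPTS

Our agent has $m\ge2$ actions and the opponent has $n\ge2$. Their payoff matrices are $A,B\in[0,1]^{m\times n}$, extended linearly to the simplex $\Delta$ of our mixed actions. In round $s$ our agent chooses $x_s\in\Delta$ and draws $a_s$ from it, while the opponent simultaneously plays $b_s$. Both drawn actions are observed. Logarithms have base 2 and distances are in the 1-norm.

Our average payoff is $U_t=\frac1t\sum_{s\le t}A(a_s,b_s)$, and our security value is $v=\max_x\min_bA(x,b)$. The two regrets are
$$\mathrm{Reg}^A_t=\max_a\sum_{s\le t}\big(A(a,b_s)-A(a_s,b_s)\big),\qquad \mathrm{Reg}^B_t=\max_b\sum_{s\le t}\big(B(a_s,b)-B(a_s,b_s)\big).$$
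We write $\bar U_t$ and $R_t$ for $U_t$ and $\mathrm{Reg}^B_t$ with $x_s$ in place of $a_s$. Replacing drawn actions by mixed actions changes each sum by a martingale with bounded increments. Up to round $t$, this martingale is $O(\sqrt t)$ in expected absolute value and $o(t)$ almost surely. We use these two facts freely.

By *Hedge* we mean exponential weights with a decreasing learning rate [3, Theorem 2.3]. Over the first $T$ rounds of a run, its mixed actions earn at least as much as the best fixed action, less $O(\sqrt T)$, against every sequence of opposing actions. By the minimax theorem they therefore earn at least $vT-O(\sqrt T)$.

*Definition 1.* The *margin* of $b$ at $x$ is $\mu_b(x)=\min_{b'\ne b}(B(x,b)-B(x,b'))$. The matrix $B$ is *regular* if $\max_x\mu_b(x)\neq0$ for every $b$. In that case we call $b$ *inducible* if this maximum is positive, and we put $\gamma=\min_b|\max_x\mu_b(x)|$. The *Stackelberg value* is
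$$V=\max\{A(x,b):\mu_b(x)\ge0\}.$$

The margin is concave and 1-Lipschitz. Regularity is the assumption made in [2, 18]. It holds for almost every $B$, because adding a constant to column $b$ adds that constant to $\mu_b$.

*Definition 2.* An opponent is *oblivious* if its sequence of actions is independent of our agent's randomization. It is *Hannan consistent* if $\limsup_t\mathrm{Reg}^B_t/t\le0$ almost surely against every strategy. It has *polynomial regret* if, for some $\alpha<1$, we have $\mathbb E(\mathrm{Reg}^B_t)^+=O(t^\alpha)$ against every strategy.

Oblivious opponents include all stationary ones. Hannan consistent opponents include Hedge and regret matching, as well as learners that converge arbitrarily slowly.

*Definition 3.* A *rate* is a positive function $f$ that, for large $t$, is nonincreasing and at least $(\log t)^{-2}$. It is *slow* if $\sum_kf(2^k)=\infty$ and *fast* otherwise.

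For example, $1/\log t$ and $1/(\log t\log\log t)$ are slow, while $(\log t)^{-1.01}$ is fast.

**PROPOSITION 1.** *Fix strategies for both players, and let $\rho(t)=\sup_{s\ge t}R_s^+/s$.*

1. *If a player's regret satisfies $\mathbb E\,\mathrm{Reg}_t^+=O(tf(t))$ with $f$ fast, then $\mathrm{Reg}_t^+/t\to0$ almost surely.*
2. *If the opponent has polynomial regret, then $\mathbb E\rho(t)=O(t^{-\beta})$ for some $\beta>0$.*

PROOF. Regret changes by at most 1 per round. Fix $\epsilon>0$ and let $s_i=\lceil(1+\epsilon)^i\rceil$. Each doubling of time contains a bounded number of the $s_i$, so $\sum_if(s_i)<\infty$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathrm{Reg}_{s_i}\le\epsilon s_i$ for all large $i$. Hence $\limsup\mathrm{Reg}_t/t\le2\epsilon$, which proves the first claim.

For the second, we may take $\alpha\ge1/2$, so that $\mathbb ER_s^+=O(s^\alpha)$. Cover $[T,2T]$ by checkpoints at spacing $h=\lceil T^{(1+\alpha)/2}\rceil$. The maximum of $R_s^+$ on this interval is at most $h$ plus the sum of its values at the checkpoints, and this has expectation $O(T^{(1+\alpha)/2})$. Divide by $T$ and sum over $T=t,2t,4t,\dots$ □

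### 3.1 A criterion without a deadline

*Definition 4.* The *following error* of our agent at round $t$ is $\mathbb E(\mathrm{Reg}^A_t)^+/t$, and its *teaching error* is $\mathbb E(V-U_t)^+$. A strategy *teaches* an opponent if its teaching error tends to 0.

Equivalently, teaching means that for all $\epsilon,\delta>0$ and every sufficiently late round $t$, we have $U_t\ge V-\epsilon$ with probability at least $1-\delta$. This is the form of guarantee used in [12, 16], without the polynomial bound on the waiting time.

**THEOREM 1.** *For every $A$ and every slow rate $f$ there is a strategy, depending only on $A$ and $f$, with the following properties.*

*(a) Following. Its following error is $O(f(t))$, uniformly over all oblivious opponents.*

*(b) Teaching. For every regular $B$, it teaches every Hannan consistent opponent.*

*(c) Safety. We have $\mathbb E(v-U_t)^+\to0$, uniformly over all opponents.*

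*(d) Self-play. Suppose that both players have regular payoffs and independently use these strategies for their own payoffs. Then for every $\epsilon>0$, with probability tending to 1, at round $t$ one player has an average payoff of at least its own Stackelberg value minus $\epsilon$, and the other has average regret at most $\epsilon$.*

*(e) Speed. For $f(t)=(\log\log t)^{2m+2}/\log t$, the strategy can be chosen so that, in addition, its teaching error is $O(f(t))$ for every regular $B$ and every opponent with polynomial regret. The constant depends on the game and the opponent.*

The proof is in Section 4. We first show that the condition on $f$ cannot be weakened.

### 3.2 What the criterion rules out

**THEOREM 2.** *Let $(a^\circ,b^\circ)$ be a strict Nash equilibrium of $(A,B)$ with $A(a^\circ,b^\circ)<V$. Call an opponent* quick *if $\mathbb E(\mathrm{Reg}^B_t)^+=O(\sqrt t)$ against every strategy. Suppose that a strategy $\sigma$, which may depend on $B$, teaches every quick opponent. Then, against the opponent that always plays $b^\circ$:*

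1. *almost surely $\limsup_t\mathrm{Reg}^A_t/t>0$;*
2. *the following error of $\sigma$ is not $O(f)$ for any fast $f$.*

*Moreover, let $B$ be regular and $f$ fast. Then no strategy that depends only on $A$ has teaching error $O(f)$ against all quick opponents for all regular opposing payoffs.*

PROOF. Choose $g>0$ such that each player loses at least $g$ by deviating unilaterally from $(a^\circ,b^\circ)$. Let $\sigma$ play against the constant opponent, and let $N_t$ count the rounds $s\le t$ with $a_s\ne a^\circ$. Then
$$gN_t\le\mathrm{Reg}^A_t\le N_t,\qquad \mathrm{Reg}^B_t\le\max\{0,\;N_t-g(t-N_t)\}.$$
Suppose that $N_t/t\to0$ with positive probability. On this event $\sup_t\mathrm{Reg}^B_t$ is finite. So for some $K$ the event
$$E=\{N_t/t\to0\text{ and }\mathrm{Reg}^B_t\le K\text{ for all }t\}$$
has positive probability.

Now consider the opponent that plays $b^\circ$ until its regret first exceeds $K$, and runs Hedge from then on. It is quick. It can be coupled with the constant opponent so that the two plays agree on $E$. On $E$ we have $U_t\to A(a^\circ,b^\circ)<V$, so $\sigma$ does not teach it. This contradiction proves the first claim, and the second follows from Proposition 1.

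For the last claim, let $B'$ pay the opponent 1 for $b^\circ$ and 0 for every other action. This matrix is regular, the constant opponent has no regret under it, and the Stackelberg value of $(A,B')$ is $A(a^\circ,b^\circ)$. Against that opponent, the teaching error in $(A,B')$ equals the following error. If it is $O(f)$, then by the second claim the strategy fails to teach some quick opponent in $(A,B)$. □

The hypothesis holds in Figure 1, after rescaling, and in every game with two strict equilibria that pay our agent different amounts.

## 4. IMPLEMENTATION

Our agent is always a teacher or a follower, except during occasional *interviews*. An interview estimates what should be taught and checks whether the opponent reacts at all. We describe the two roles and then the schedule of interviews.

### 4.1 Teaching strategy

Fix an integer *level* $\ell\ge1$. A *query* for $x\in\Delta$, begun after round $s$, plays $x$ in rounds $s+1,\dots,2^\ell s$. Its *answer* is the opponent's most frequent action in these rounds, with ties broken by index.

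*Definition 5.* An *interview* of level $\ell$ with $N$ questions has three parts.

1. **Knock.** Query the uniform mixed action and ignore the answer. Let $t_1$ be the last round of this query.
2. **Search.** There are stages $i=0,\dots,\ell-1$, with grids $G_i=\{x\in\Delta:\ell2^ix\in\mathbb Z^m\}$. The *best pair* is the searched point $x$, together with its answer $b$, that maximizes $A(x,b)$. Stage 0 queries all of $G_0$. Stage $i\ge1$ queries all points of $G_i$ within distance $\ell2^{-i}$ of the point of the best pair from the earlier stages. Let $(\hat x,\hat b)$ be the final best pair. The *anchor* $z_b$ is the average of the points answered $b$ in stage 0, or the uniform action if there are none.
3. **Test.** If stage 0 produced only one distinct answer, the interview fails. Otherwise fix two distinct answers from stage 0 and repeat the following $N$ times. Choose one of the two, $b$, by a fair coin and query $z_b$. If the answer is not $b$, the interview fails at once. If all $N$ answers match, it is *passed*.

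Let $t_2$ be the last round of the interview and put $t_3=2^\ell t_2$.

Each stage of the search makes at most $(2\ell^2+1)^m$ queries. The knock matters only in self-play.

After a failed interview our agent becomes a follower. After a passed interview it becomes a teacher. Let $D_s$ count the rounds in $(t_2,s]$ in which the opponent does not play $\hat b$. The teacher plays
$$x_s=(1-\epsilon_s)\hat x+\epsilon_sz_{\hat b},\qquad \epsilon_s=D_{s-1}/s.$$
The incentive for $\hat b$ thus grows with the opponent's resistance, which is why no rate needs to be known. The teacher *resigns*, and becomes a follower, after any round $s\ge t_3$ in which $D_s>s/3$ or $\bar U_s<v$. An agent that becomes a follower starts a fresh run of Hedge.

For $\rho\ge0$, call the opponent *$\rho$-responsive up to $t$* if
$$R_s\le t_1+\rho s\qquad\text{for all }s\in[t_1,t].$$
Put $\eta=4n(2^{-\ell}+\rho)$. The next two propositions hold along every path of play. Their constants depend only on the game. Note that small $\eta$ forces large $\ell$.

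**PROPOSITION 2.** *Let $B$ be regular. There are $\eta_0,\kappa>0$ such that, if the opponent is $\rho$-responsive up to $t_2$ and $\eta\le\eta_0$, then:*

1. *the interview is passed if and only if at least two actions are inducible;*
2. *$\mu_{\hat b}(\hat x)\ge-\eta$ and $\mu_{\hat b}(z_{\hat b})\ge\kappa$;*
3. *$A(\hat x,\hat b)\ge V-15\eta/\gamma$.*

PROOF. We first examine a query for $x$, begun after round $s\ge t_1$, with answer $b$. Compare the opponent's play with a best response to $x$. The earlier rounds contribute at least $-s$ to its regret. Every round of the query contributes a nonnegative amount, and $b$ is played in at least $2^{\ell-1}s/n$ of them. Therefore
$$-s+\frac{2^{\ell-1}s}{n}\big(-\mu_b(x)\big)\le R_{2^\ell s}\le s+\rho2^\ell s,$$
which gives
$$\mu_b(x)\ge-\eta.\tag{1}$$
Two consequences follow. If some action has margin greater than $\eta$ at $x$, that action is the answer. If $\eta<\gamma$, every answer is inducible.

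Next we consider the anchors. Let $b$ be inducible and let $z^*$ maximize $\mu_b$. Then $\mu_b\ge\gamma/2$ on the simplex $(1-\gamma/4)z^*+(\gamma/4)\Delta$. For large $\ell$, this simplex contains at least a fraction $\theta$ of $G_0$, where $\theta>0$ depends only on $\gamma$ and $m$. Put $\kappa=\theta\gamma/4$ and assume $\eta<\kappa$. All these grid points are answered $b$. By concavity and (1),
$$\mu_b(z_b)\ge\theta\gamma/2-\eta\ge\kappa>\eta.$$
So the answers in stage 0 are exactly the inducible actions, and every test question is answered correctly. This proves the first two claims.

For the third, let $Q_b=\{x\in\Delta:\mu_b(x)\ge0,\ A(x,b)\ge V\}$. Hoffman's theorem [11] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. We apply it to the nonempty $Q_b$ and use compactness for the empty ones. This gives $H,\epsilon_0>0$ such that, for $x\in\Delta$ and $\epsilon\le\epsilon_0$,
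$$\mu_b(x)\ge-\epsilon\ \text{ and }\ A(x,b)\ge V-\epsilon\quad\Longrightarrow\quad Q_b\text{ has a point within }H\epsilon\text{ of }x.\tag{2}$$

Every point of $\Delta$ is within $m/(\ell2^i)$ of $G_i$. Put $\delta_i=\eta+m/(\ell2^i)$. By choosing $\eta_0$ small we may assume that $10\delta_0/\gamma\le\min(1,\epsilon_0)$.

Given $x^*\in Q_b$, move a fraction $2\delta_i/\gamma$ of the way towards a maximizer of $\mu_b$, and round to $G_i$. The resulting point $w$ satisfies
$$\mu_b(w)\ge2\delta_i-m/(\ell2^i)>\eta,\qquad\|w-x^*\|\le5\delta_i/\gamma.$$
If $w$ is queried, its answer is $b$, and $A(w,b)\ge V-5\delta_i/\gamma$.

We claim that after each stage $i$ with $2^{-i}\ge\eta$, the best pair is worth at least $V-5\delta_i/\gamma$. For $i=0$ this holds because some $Q_b$ is nonempty and all of $G_0$ is queried. For $i\ge1$, let $(x,b)$ be the previous best pair. By induction, (1) and $\delta_{i-1}\le2\delta_i$, we can apply (2) with $\epsilon=10\delta_i/\gamma$. This gives $x^*\in Q_b$ whose associated point $w$ satisfies
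$$\|w-x\|\le(10H+5)\delta_i/\gamma\le(10H+5)(m+1)2^{-i}/\gamma\le\ell2^{-i},$$
once $\ell$ is large. So $w$ is queried, and the claim follows.

Finally, take the largest $i$ with $2^{-i}\ge\eta$. Since $\eta>2^{-\ell}$, stage $i$ exists. Also $2^{-i}<2\eta$, so $\delta_i\le3\eta$ when $\ell\ge m$. Later stages can only improve the best pair. □

**PROPOSITION 3.** *Let $B$ be regular. There is a constant $C$ with the following property. Consider an interview of level $\ell$ and a round $t\ge t_3$ by which no further interview has begun. If the opponent is $\rho$-responsive up to $t$, then*
$$\bar U_t\ge V-C\sqrt{2^{-\ell}+\rho}.$$

PROOF. We let $C$ change from line to line. We may assume that $\eta$ is small, since otherwise the bound is trivial for large $C$. For $s\ge t_3$ we have $t_2\le\eta s$ and $\sqrt s\le s\sqrt\eta$.

Suppose first that only one action $b$ is inducible. Then $b$ beats every other action by at least $\gamma$ at every $x$, and $V=\max_aA(a,b)$. The opponent plays other actions in at most $R_t/\gamma\le2\eta t/\gamma$ rounds. The interview fails and Hedge runs from $t_2$ onwards. Hence
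$$t\bar U_t\ge V(t-t_2)-2\eta t/\gamma-O(\sqrt t),$$
which suffices.

Otherwise the interview is passed. Consider a round $s\in(t_2,t]$ in which our agent is still teaching. By Proposition 2 and concavity, $\mu_{\hat b}(x_u)\ge\kappa\epsilon_u-\eta$ for $t_2<u\le s$. At the opponent's $r$-th departure from $\hat b$ we have $\epsilon_u\ge(r-1)/s$. Comparing its play with the constant action $\hat b$ gives
$$-t_2+\kappa\frac{D_s(D_s-1)}{2s}-\eta D_s\le R_s\le t_2+\eta s.$$
It follows that $D_s\le C(\sqrt{t_2s}+s\sqrt\eta)$. Since $\epsilon_u\le D_u/u$, the sum $\sum_{t_2<u\le s}\epsilon_u$ obeys a bound of the same form.

A round $u$ in which the opponent plays $\hat b$ pays us at least $A(\hat x,\hat b)-\epsilon_u$. Therefore
$$s\bar U_s\ge s(V-15\eta/\gamma)-t_2-D_s-\sum_{t_2<u\le s}\epsilon_u.$$
For $s\ge t_3$ we conclude that
$$D_s\le Cs\sqrt\eta\le s/3,\qquad\bar U_s\ge V-C\sqrt\eta.$$

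If our agent is still teaching in round $t$, we are done. Otherwise it resigned after some round $s\ge t_3$, necessarily because $\bar U_s<v$. In that case $v\ge V-C\sqrt\eta$, and Hedge earns at least $v(t-s)-O(\sqrt t)$ in the remaining rounds. □

### 4.2 Following strategy

A follower runs Hedge, so it incurs substantial regret only by interviewing or by being wrongly promoted to teacher. The test limits both. Define the *length* of an interview begun after round $s$ to be $\log(t_2/s)$, which is an integer, and put
$$c(\ell)=3\ell+\ell^2(2\ell^2+1)^m.$$

**PROPOSITION 4.** *Fix the opponent's sequence of actions, and condition on everything before an interview of level $\ell$ with $N$ questions. The interview is passed with probability at most $2^{-N}$. Its length is stochastically dominated by a random variable with mean $c(\ell)$ whose law depends only on $\ell$ and $m$.*

PROOF. Before each coin is tossed, the rounds of the next query are already determined, and hence so is its answer. The coin selects this answer with probability at most $1/2$. This proves the first claim. It also shows that the number of test queries is dominated by a geometric variable with mean 2. The knock and the search use at most $1+\ell(2\ell^2+1)^m$ queries, and each query adds $\ell$ to the length. □

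### 4.3 Algorithm

*Block $j$* consists of the rounds $t$ with $2^j<\log t\le2^{j+1}$. Put $d_j=c(2j)+4j^2=O(j^{2m+2})$, and choose $j_0$ such that $d_j\le2^{j-2}$ for all $j\ge j_0$. The algorithm takes probabilities $q_j$ and levels $\ell_j$ such that
$$1\le\ell_j\le2j,\qquad\ell_j\to\infty,\qquad\sum_jq_j=\infty.\tag{3}$$

**Algorithm 1** Teaching and following without a deadline

1. Start as a follower.
2. **for** $j=j_0,j_0+1,\dots$ **do**
3. &emsp;Draw an integer $k_j$ uniformly from $[2^j,\frac32\cdot2^j)$, and toss a coin that shows heads with probability $q_j$. All these draws are independent.
4. &emsp;Continue in the current role up to round $2^{k_j}$. A teacher may resign meanwhile.
5. &emsp;**if** a teacher **then** hold an interview of level $2j$ with $2j$ questions,
6. &emsp;**else if** the coin shows heads **then** hold an interview of level $\ell_j$ with $2j$ questions.
7. &emsp;If an interview was held, take the role that it prescribes.
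8. **end for**

The *window* of block $j$ consists of the rounds in $(2^{k_j},2^{k_j+d_j}]$. It lies inside the block. A round is *quiet* if it lies in no window. We record three facts.

**(F1)** A given round in block $j$ fails to be quiet with probability at most $d_j2^{1-j}$.

**(F2)** If $t$ is a quiet round in block $j$, then the last interview before $t$, if there is one, satisfies $4^jt_3\le t$. For an interview in block $j$, this holds because its length plus $\ell+2j$ is at most $d_j$. For an interview in an earlier block, it holds because $\log t_3\le\frac78\cdot2^j$ and $2^j\ge16j$.

**(F3)** Almost surely there are infinitely many interviews, and their levels tend to infinity. This follows from (3) and the second Borel–Cantelli lemma.

It remains to choose the parameters. Given a slow rate $f$, put
$$w_j=2^jf\big(2^{2^{j+2}}\big),\qquad W_j=c(1)+\sum_{i\le j}w_i,\qquad q_j=w_j/W_j,$$
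and let $\ell_j$ be the largest $\ell\le2j$ with $c(\ell)\le W_j$.

For large $j$, monotonicity gives $\sum_{2^{j+2}\le k<2^{j+3}}f(2^k)\le4w_j$. Hence $W_j\to\infty$ and $\ell_j\to\infty$. Moreover, $\sum_{j<i\le J}q_i\ge1-W_j/W_J$, which tends to 1 as $J\to\infty$ for every $j$. So $\sum_jq_j=\infty$, and (3) holds. For part (e) we instead take $q_j=1$ and $\ell_j=2j$.

PROOF OF THEOREM 1. *(a)* Condition on the opponent's sequence. Consider a round $s$ in block $j$ in which our agent is not running Hedge. At least one of the following has happened: it entered the block as a teacher, an interview in this block was passed, or $s$ lies in an interview begun by a follower.

A teacher is interviewed in every block, so the first event implies that an interview in block $j-1$ was passed. By Proposition 4, the first two events together have probability at most $5\cdot4^{-j}$.

The third event requires heads and an interview of length at least $\lceil\log s\rceil-k_j\ge1$. Each value of $k_j$ has probability $2^{1-j}$. Summing the tail probabilities from Proposition 4 over these values, we find that this event has probability at most $q_j2^{1-j}c(\ell_j)$.

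Now let $\sqrt t<s\le t$. Then $t\le2^{2^{j+2}}$, so $4^{-j}\le16(\log t)^{-2}$. For large $t$ we also have
$$q_j2^{1-j}c(\ell_j)\le2^{1-j}w_j\le2f(t).$$
With the parameters of part (e), the left side is $O(j^{2m+2}2^{-j})=O(f(t))$ as well. The expected number of rounds up to $t$ spent outside Hedge is therefore $O(tf(t))$. The other rounds form $O(\log\log t)$ runs of Hedge, each with regret $O(\sqrt t)$. Adding these contributions proves (a).

*(b)* Against a Hannan consistent opponent, $\rho(t)\to0$ almost surely. For a quiet round $t$, apply Proposition 3 to the last interview before $t$, with $\rho=\rho(t_1)$. This is allowed by (F2). By (F3), both $\ell$ and $t_1$ tend to infinity with $t$. Hence, almost surely, $(V-U_t)^+\to0$ along the quiet rounds. By (F1) and bounded convergence, the teaching error tends to 0.

*(c)* Let $t$ be a quiet round in block $j$. If no interview has been held, the guarantee of Hedge applies directly. If our agent is teaching in round $t$, then it did not resign after round $t-1$, so $\bar U_{t-1}\ge v$. Otherwise its current run of Hedge began after some round $s$. Then either $s\le t_3$, or it did not resign after round $s-1$, so that $\bar U_{s-1}\ge v$. In every case (F2) gives
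$$\bar U_t\ge v-4^{-j}-O(t^{-1/2}).$$
Together with (F1), this proves (c).

*(d)* The two players' windows in block $j$ overlap with probability $O(j^{O(1)}2^{-j})$. So almost surely they overlap only finitely often. Let $t$ be a late round that is quiet for both players. Consider the last interview held by either of them, and suppose without loss of generality that it was held by the row player.

If the column player was teaching when this interview began, then it was past its own round $t_3$, because the windows are disjoint. During the knock, the row player departs from any given action in at least
$$(1-1/m)(1-2^{-\ell})t_1-o(t_1)>t_1/3$$
rounds. So the column player resigns by round $t_1$. Whatever its earlier role, it is therefore in a single run of Hedge from round $t_1+1$ through round $t$.

It follows that $R_s\le t_1+\rho s$ on $[t_1,t]$, where $\rho\to0$ almost surely as $t_1\to\infty$. Proposition 3 gives the row player at least $V-o(1)$. The column player's average regret is at most $t_1/t+o(1)=o(1)$. By (F1), round $t$ is quiet for both players with probability tending to 1.

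*(e)* Now every block contains an interview of level $2j$. For a quiet round $t$ in block $j>j_0$, the last interview has level at least $2j-2$ and has $t_1\ge t^{1/4}$. Proposition 3 gives
$$V-\bar U_t\le C\Big(2^{1-j}+\sqrt{\rho(t^{1/4})}\Big).$$
By Proposition 1 and Jensen's inequality, the expectation of the square root is polynomially small in $t$. Adding (F1) gives a teaching error of $O(j^{2m+2}2^{-j})=O(f(t))$. □

## 5. GENERAL DISCUSSION

Knobbout and Vreeswijk ask for a formal distinction between teaching and following strategies. In regular games with a strict equilibrium below the Stackelberg value, the series test supplies one. A learner whose regret has a fast rate against all strategies is necessarily a follower. Algorithm 1 teaches it, by Proposition 1 and Theorem 1, and it fails to teach some quick opponent, by Theorem 2. In contrast, every slow rate of following is compatible with teaching every Hannan consistent opponent.

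Theorem 2 also explains why their algorithm needs the opponent's rate. Their notion of targeted optimality asks for a waiting time polynomial in $1/\epsilon$ and $1/\delta$. Against a constant opponent, this makes the following error polynomially small, and hence fast. In the games of Theorem 2, such a strategy cannot teach all quick learners. The same holds for every deterministic strategy with vanishing following error, and for every strategy that almost surely gives in for good. Randomization and recurring attempts to teach are both necessary.

Our guarantees have limits. They are asymptotic, and the constants are very large. Teaching cannot be uniform over opponents, since a Hannan consistent learner may waste any finite number of rounds. Following is guaranteed against oblivious opponents, while against arbitrary adaptive opponents we guarantee only safety. Fictitious play is not Hannan consistent and is not covered by part (b). Finally, the series test is exact for the following error, but we have determined the best teaching error only up to a power of $\log\log t$.

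## 6. FUTURE RESEARCH

The first open question is whether every reasonably regular slow rate can also be attained by the teaching error. The present loss comes from the search and the test, whose queries may pay poorly for many doublings.

A second question concerns games without a strict equilibrium below the Stackelberg value. Theorem 2 does not apply to them, and faster following may be possible.

A last direction is to allow several opponents. Even against a fixed mixed action, they may move between different equilibria of the game that it induces among them. The outcome of an interview then need not predict their later behaviour, and a different notion of what can be taught may be required.
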